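# The critical noise level for the white noise approximation in covolatility estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. A Gaussian martingale with a deterministic, uniformly positive definite and $\alpha$-Hölder volatility matrix, $0<\alpha\le 1$, is observed at $n$ equidistant times. The errors are Gaussian with a known, bounded covariance matrix. We show that this experiment is asymptotically equivalent to its white noise counterpart if and only if the smallest noise eigenvalue is of larger order than $n^{-\gamma}$, where $\gamma=\min\{(4\alpha+1)/3,\,(8\alpha+3)/(8\alpha+5)\}$. The sufficient condition of Bibinger and Reiß has the exponent $\min\{\alpha,1/2\}$. We also find the exact order of the Le Cam distance in a polynomial range around the threshold. For $\alpha>(\sqrt{33}-1)/16$ and noise slightly below the threshold, the discrete observations are asymptotically strictly more informative than the continuous record.**

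## 1 Introduction

Efficiency theory for volatility estimation under microstructure noise relies on replacing the discrete data by a continuous record in white noise. Gloter and Jacod (2001) proved local asymptotic normality in the parametric model and allowed the noise variance to decrease with the sample size $n$. Their Fisher information keeps the same first-order form as long as the noise variance is of larger order than $n^{-1}$, the variance of a signal increment. One might expect the white noise approximation to be valid in this whole range.

Nonparametric equivalence in Le Cam's sense was established by Reiß (2011) in dimension one and by Bibinger and Reiß (2014) for two correlated processes. Theorem 1 of the latter article bounds the Le Cam distance over an $\alpha$-Hölder ball by a multiple of
$$n^{-(\alpha\wedge 1/2)}\,\underline{\mathbf H}^{-1},\tag{1}$$
where $\underline{\mathbf H}$ is the smallest eigenvalue of the noise covariance matrix. The authors keep track of $\underline{\mathbf H}$ with vanishing noise in mind. Bibinger, Hautsch, Malec and Reiß (2014, Theorem 3.4) extend the bound to Sobolev balls and non-synchronous designs, and Holtz (2018) treats other Gaussian signals. None of these articles gives a lower bound for this distance.

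We determine how far the condition resulting from (1) can be relaxed for uniformly positive definite volatility matrices. There are two obstructions. The first is aliasing: an oscillation of the volatility with period $1/n$ is visible only in the continuous record. The second works in the opposite direction. For noise variances well above $n^{-1}$, the discrete data carry slightly more Fisher information than the continuous record. This surplus is negligible for one parameter, but it accumulates over the local parameters of a Hölder function.

We then show that equivalence holds whenever both effects vanish. In place of interpolation and local means, the proof uses a nonlinear transformation of the spectral statistics.

Section 2 introduces the experiments and states the results. The transformation is constructed in Section 3, and Section 4 discusses consequences and limitations. The two appendices contain the proofs.

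## 2 The discrete and the white noise experiment under vanishing noise

Fix $d\ge1$, $\alpha\in(0,1]$, $0<\underline\Sigma<R$ and $\bar H>0$. Let $\Theta$ be the set of functions $\Sigma$ from $[0,1]$ to the symmetric $d\times d$ matrices with
$$\Sigma_t\ge\underline\Sigma I\ \text{ for all }t,\qquad \sup_t\|\Sigma_t\|+\sup_{t\ne t'}\frac{\|\Sigma_t-\Sigma_{t'}\|}{|t-t'|^\alpha}\le R,$$
where $\|\cdot\|$ is the spectral norm. The signal is $\mathbf Z_t=\int_0^t\Sigma_u^{1/2}d\mathbf B_u$, with a standard Brownian motion $\mathbf B$. The noise covariance matrix $\mathbf H=\mathbf H_n$ is known, satisfies $\|\mathbf H\|\le\bar H$, and has smallest eigenvalue $\underline{\mathbf H}>0$. Its eigenvalues may be of different orders.

**Definition 1.** The experiments $\mathcal E_0=\mathcal E_0(\mathbf H)$ and $\mathcal E_1=\mathcal E_1(\mathbf H)$ have parameter set $\Theta$ and observations
$$\tilde{\mathbf Z}_i=\mathbf Z_{i/n}+\varepsilon_i,\quad 1\le i\le n,\tag{$\mathcal E_0$}$$
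$$d\tilde{\mathbf Z}_t=\mathbf Z_t\,dt+n^{-1/2}\mathbf H^{1/2}d\mathbf W_t,\quad t\in[0,1].\tag{$\mathcal E_1$}$$
The errors $\varepsilon_i$ are i.i.d. $\mathbf N(0,\mathbf H)$, and $\mathbf W$ is a standard Brownian motion. Both are independent of $\mathbf B$.

Total variation distance is normalised to lie in $[0,1]$. The deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels, of the maximal total variation error in reproducing $\mathcal F$ from $\mathcal E$. For losses in $[0,1]$, a Bayes risk in $\mathcal E$ exceeds that in $\mathcal F$ by at most $\delta(\mathcal E,\mathcal F)$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\underline\Sigma,R,\bar H$. Throughout, $n$ is larger than such a constant. Put
$$N=(n/\underline{\mathbf H})^{1/2},\qquad \kappa=N/n,\qquad m=N^{1/(2\alpha+1)}.$$
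Signal and noise balance at frequency $N\gtrsim\sqrt n$, and $\kappa^2$ is the order of the signal-to-noise ratio of one increment. The effective number of parameters is $m$, and $m/N=m^{-2\alpha}$. The two obstructions are measured by
$$a_n=\kappa N^{1/2}n^{-\alpha}=\Big(n^{\frac{4\alpha+1}{3}}\underline{\mathbf H}\Big)^{-3/4},\qquad b_n=\kappa^2m^{1/2}=\Big(n^{\frac{8\alpha+3}{8\alpha+5}}\underline{\mathbf H}\Big)^{-\frac{8\alpha+5}{8\alpha+4}}.\tag{2}$$

**Theorem 1.** *We have $\Delta(\mathcal E_0,\mathcal E_1)\lesssim a_n+b_n+\kappa^{1/2}$.*

The lower bound allows the level of the white noise to be recalibrated.

**Theorem 2.** *There is a constant $K_1$ such that, uniformly in $\vartheta>0$,*
$$\Delta\big(\mathcal E_0(\mathbf H),\mathcal E_1(\vartheta\mathbf H)\big)\gtrsim 1\wedge\big(a_n+b_n\mathbf 1\{\kappa\ge K_1m^{-\alpha}\}\big).$$

These bounds lead to the main result. Define
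$$\gamma=\min\Big\{\frac{4\alpha+1}{3},\frac{8\alpha+3}{8\alpha+5}\Big\},\qquad\gamma_0=\min\Big\{2\alpha,\frac{3\alpha+1}{3\alpha+2}\Big\}<\gamma .$$
The two expressions in $\gamma$ agree at $\alpha^*=(\sqrt{33}-1)/16\approx0.297$.

**Theorem 3.** *In the setting of Definition 1, the following statements hold.*

*(i) $\Delta(\mathcal E_0,\mathcal E_1)\to0$ if and only if $n^\gamma\underline{\mathbf H}\to\infty$. If this condition fails, $\mathcal E_0(\mathbf H)$ is not asymptotically equivalent to $\mathcal E_1(\vartheta_n\mathbf H)$ for any sequence $\vartheta_n>0$.*

*(ii) For $\underline{\mathbf H}\le n^{-\gamma_0}$ we have $\Delta(\mathcal E_0,\mathcal E_1)\asymp1\wedge(a_n+b_n)$.*

*(iii) If $\alpha>\alpha^*$, there is $\gamma'>\gamma$ such that for $\underline{\mathbf H}=n^{-\beta}$ with $\beta\in(\gamma,\gamma')$,*
$$\delta(\mathcal E_0,\mathcal E_1)\to0\qquad\text{and}\qquad\delta(\mathcal E_1,\mathcal E_0)\to1 .$$

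The term $b_n$ comes from the function
$$\psi(u)=\frac{1+u/2}{(1+u/4)^{3/2}}=1+\frac u8+O(u^2).$$
At a constant squared volatility $s$, the ratio of discrete to continuous Fisher information is $\psi(s\kappa^2)$, apart from end effects. This function is implicit in the formulas of Gloter and Jacod (2001). The next result turns it into a deficiency bound. Let $s_1<s_2$ be the points that trisect $[\underline\Sigma,R]$.

**Proposition 1.** *For $s\in[s_1,s_2]$ and $\vartheta>0$, associate $N_0=N\psi(s\kappa^2)$ with $\mathcal E_0(\mathbf H)$ and $N_1=N\vartheta^{-1/2}$ with $\mathcal E_1(\vartheta\mathbf H)$. Let $\mathcal E$ be the experiment with the smaller number and $\mathcal E'$ the other one. Put $m_0=N_0^{1/(2\alpha+1)}$ and $\rho=1\wedge|\log(N_0/N_1)|$. There is a constant $K_0$ such that $\rho\ge K_0m_0^{-2\alpha}$ implies*
$$\delta(\mathcal E,\mathcal E')\gtrsim1\wedge\rho\sqrt{m_0},\qquad 1-\delta(\mathcal E,\mathcal E')\lesssim(\rho^2m_0)^{-1}.$$

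The proof encloses each experiment between two experiments with independent blocks, as in Dirichlet–Neumann bracketing. The less informative one consists of the local spectral statistics of Reiß (2011) and Bibinger and Reiß (2014). We then count the errors in many simultaneous tests, following Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The role of the relative gain in information, and of the square root of the dimension, is familiar from work on additional observations (Mammen 1986; Axelrod et al. 2022). Oscillating alternatives like the one behind $a_n$ appear in Brown and Low (1996) and Reiß (2011, Section 7).

## 3 Transport between spectral experiments

In this section we assume $\kappa\le n^{-1/30}$. Since $\Theta$ is invariant under rotations, we take $\mathbf H$ diagonal. Put $N_p=(n/\mathbf H_{pp})^{1/2}$ and $D=\operatorname{diag}(N_p/N)_{p\le d}$.

Let $\tau=1+1/(2n)$ and rescale time by writing $\Sigma(x)=\Sigma_{(\tau x)\wedge1}$ for $x\in[0,1]$. Set
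$$\Gamma=D\Sigma D,\qquad e_j(x)=\sqrt2\cos\big((j-\tfrac12)\pi x\big),\qquad\omega_j=(j-\tfrac12)\pi/\tau .$$
Choose $J\in[n^4,2n^4)$ such that $J/n$ is a power of two. We identify $y=(y_j)_{j\le J}\in(\mathbb R^d)^J$ with the function $\sum_jy_je_j$. Multiplication by a matrix function $f$, compressed to this space, has the blocks
$$(M_f)_{jj'}=c_{j-j'}(f)+c_{j+j'-1}(f),\qquad c_l(f)=\int_0^1f(x)\cos(l\pi x)\,dx.\tag{3}$$
If $f$ is a cosine polynomial of degree at most $k$, these blocks vanish for $|j-j'|>k$.

For weights $\lambda=(\lambda_j)_{j\le J}$, let $\mathcal G(\lambda)$ be the experiment of observing
$$y\sim\mathbf N(0,C),\qquad C=I+\Lambda M_\Gamma\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda_jI_d).$$
The weights corresponding to $\mathcal E_0$ and $\mathcal E_1$ are
$$\lambda_j^0=\frac{N}{2n\sin(\omega_j/2n)}\ \ (j\le n),\qquad\lambda_j^0=0\ \ (j>n),\qquad\lambda^1_j=\frac N{\omega_j}.$$

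**Proposition 2.** *We have $\Delta(\mathcal E_0,\mathcal G(\lambda^0))+\Delta(\mathcal E_1,\mathcal G(\lambda^1))\lesssim a_n+\kappa^{1/2}$.*

The discrete experiment has the larger weights up to frequency $n$ and none beyond. We exchange the weights one band at a time. Let $\mathcal G_L$ have the weights $\lambda^1_j$ for $j\le L$ and $\lambda_j^0$ for $j>L$. Choose $L_0\in[16N,32N)$ such that $n/L_0$ is a power of two. The steps are $\mathcal G_0\to\mathcal G_{L_0}$ and then $\mathcal G_L\to\mathcal G_{2L}$ for $L=L_0,2L_0,\dots,J/2$.

Within a step we interpolate the weights linearly in $r\in[0,1]$. A dot denotes the derivative in $r$, and the index $r$ is mostly suppressed. For a vector field $u$ and a symmetric matrix function $g$, put
$$\mathfrak d(u)=u^\top C^{-1}y-\operatorname{div}u,\qquad B[g]=\tfrac12\big(\dot\Lambda M_g\Lambda+\Lambda M_g\dot\Lambda\big).$$
Since $\dot C=2B[\Gamma]$, the density $\mathsf p_r$ of $y$ satisfies $\partial_r\log\mathsf p_r=\mathfrak d(B[\Gamma]C^{-1}y)$.

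The following lemma is the usual continuity equation argument, as in Moser (1965) and the probability flow of Song et al. (2021).

**Lemma 1.** *Let $v_r(y)$ be a smooth, compactly supported vector field that does not depend on $\Sigma$. The Le Cam distance between the experiments at $r=0$ and $r=1$ is at most $\sup_{\Sigma,r}\mathbb E|\mathfrak d(v_r)-\partial_r\log\mathsf p_r|$, where $\mathbb E$ refers to $\mathsf p_r$.*

*Proof.* Let $\Psi_r$ be the flow of $v$. The density of $\Psi_r^{-1}(y)$ under $\mathsf p_r$ is $\mathsf q_r=(\mathsf p_r\circ\Psi_r)\det\nabla\Psi_r$. Liouville's formula and a change of variables give
$$\int|\partial_r\mathsf q_r|=\int|\partial_r\mathsf p_r+\operatorname{div}(v_r\mathsf p_r)|=\mathbb E|\partial_r\log\mathsf p_r-\mathfrak d(v_r)|.$$
Integrate over $r$, and use $\Psi_1$ and its inverse as kernels. ∎

To construct $v$ we estimate $\Gamma$. For integers $0\le l\le F$, define
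$$\hat c^{\,F}_{\pm l}=\frac1F\sum_{F<j\le2F}\frac{\frac12(y_jy_{j+l}^\top+y_{j+l}y_j^\top)-\mathbf 1\{l=0\}I}{\lambda_j\lambda_{j+l}}.$$
We only use values of $F$ for which $\lambda_j\asymp N/j$ for all $j\le3F$. With $N_{pq}=\lceil N_p\wedge N_q\rceil$ and $m_{pq}=\lfloor(N_p\wedge N_q)^{1/(2\alpha+1)}\rfloor$, the pilot estimator is
$$\hat\Gamma_{pq}(x)=\sum_{|l|<2m_{pq}}\min\Big\{1,2-\frac{|l|}{m_{pq}}\Big\}\big(\hat c_l^{\,N_{pq}}\big)_{pq}\cos(l\pi x),\qquad\hat C=I+\Lambda M_{\hat\Gamma}\Lambda .$$

In the first step we use the plug-in field $v^\circ=B[\hat\Gamma]\hat C^{-1}y$. Near frequency $n$, our estimates for this field would give only $\kappa^{3/2}\sqrt m$ instead of $b_n$. In the remaining steps we therefore add a correction.

For the step $\mathcal G_L\to\mathcal G_{2L}$, let $F=\lceil\sqrt{NL}\,\rceil$, so that $4N\le F\le L/3$. Choose $k\in[2m,N]$. Let $V$ be the space of symmetric matrix cosine polynomials of degree at most $k$, with scalar product $\langle f,g\rangle=\int_0^1\operatorname{tr}(fg)$. A second, undersmoothed estimator of $\Gamma$ is
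$$S(x)=\sum_{|l|\le k}\hat c_l^{\,F}\cos(l\pi x).$$
Define symmetric matrices $A[g]$ and a statistic $\hat U\in V$ by
$$\langle S,g\rangle=y^\top A[g]y-\operatorname{tr}A[g],\qquad\langle\hat U,g\rangle=y^\top B[g]y-\operatorname{tr}(B[g]\hat C),\qquad g\in V.$$
The corrected field is
$$v^\circ=B[\hat\Gamma]\hat C^{-1}y+\hat C\big(B[S-\hat\Gamma]y-A[\hat U]y\big).\tag{4}$$

The added term estimates an infinitesimal rotation between quadratic statistics at the frequencies $F$ and $L$. The exact rotation preserves the law of $y$. The error in estimating it cancels the leading error of the plug-in field, much as in Neyman orthogonalisation.

Finally, let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. In every step we apply Lemma 1 to
$$v=\chi\big(n^{-10}(|y|^2+\|\hat C^{-1}\|_{\rm HS}^2)\big)\,v^\circ,$$
with $v=0$ where $\hat C$ is singular. Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

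**Proposition 3.** *We have $\Delta(\mathcal G_0,\mathcal G_{L_0})\lesssim b_n+n^{-2}$. For $L=L_0,2L_0,\dots,J/2$, put $\ell=L/N$ and $\nu=\kappa^2\wedge\ell^{-2}$. Then, for every $k\in[2m,N]$,*
$$\Delta(\mathcal G_L,\mathcal G_{2L})^2\lesssim\nu^2\Big\{m\ell^{-1/2}+\ell Nk^{-2\alpha}+\ell^{1/2}km^{-2\alpha}+\big(\ell^{2-2\alpha}+\ell^{3/2-\alpha}\big)N^{1-2\alpha}\Big\}+n^{-4}.$$

## 4 Discussion

The table compares the exponent supplied by (1) with the critical one. In each row, equivalence holds for $\underline{\mathbf H}=n^{-\beta}$ when $\beta\ge0$ is below the entry.

| | $\alpha\downarrow0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|---|
| From (1) | $0$ | $1/4$ | $1/2$ | $1/2$ |
| Critical exponent $\gamma$ | $1/3$ | $2/3$ | $7/9$ | $11/13$ |

The earlier condition can thus be relaxed for every $\alpha$. On the other hand, $\gamma\le11/13$, so equivalence fails while the noise still dominates each signal increment by a power of $n$.

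Theorem 2.2 of Reiß (2011) states the univariate bound (1) with $\alpha$ in place of $\alpha\wedge1/2$. For $\alpha>(3+\sqrt{105})/16\approx0.83$ we have $\gamma<\alpha$, so that form cannot hold uniformly in the noise level. The later form (1) is consistent with our results, and equivalence at a fixed noise level is not affected.

Our upper bounds need $\underline\Sigma>0$, which (1) does not. The lower bounds extend to $\underline\Sigma=0$ by inclusion. For $\underline{\mathbf H}>n^{-\gamma_0}$, and in particular for fixed noise, we do not determine the exact order of the distance. There (1) can be smaller than the bound of Theorem 1.

## A Appendix: Proofs of the lower bounds

Both appendices use Theorem 1.1 of Devroye, Mehrabian and Reddad (2018). For positive definite matrices $C,C'$, and with absolute constants,
$$\|\mathbf N(0,C)-\mathbf N(0,C')\|_{\rm TV}\asymp1\wedge\|C^{-1/2}(C'-C)C^{-1/2}\|_{\rm HS}.\tag{5}$$

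For the lower bounds, rotate so that $\mathbf H$ is diagonal with $\mathbf H_{11}=\underline{\mathbf H}$, and restrict to $\Sigma_t=\operatorname{diag}(\sigma_t^2,s,\dots,s)$. The other coordinates are independent of the first and uninformative. We may therefore take $d=1$, with signal $X$.

We need testing errors to second order. Let $\Phi$ be the standard normal distribution function.

**Lemma 2.** *Suppose that $|u_i|\le\mu$ and that $\mathcal I=\sum_iu_i^2$ lies in a fixed compact subset of $(0,\infty)$. The minimal average error for testing $\bigotimes_i\mathbf N(0,1+u_i)$ against $\bigotimes_i\mathbf N(0,1-u_i)$ is $\Phi(-\sqrt{\mathcal I/2})+O(\mu^2)$ as $\mu\to0$.*

*Proof.* It suffices to prove a uniform bound for finite products, with densities $\mathsf p,\mathsf q$. The Fourier representation of $e^{-|x|/2}$ gives
$$\int\mathsf p\wedge\mathsf q=\int_{\mathbb R}\frac{\operatorname{Re}\phi(t)}{2\pi(1/4+t^2)}\,dt,\qquad\phi(t)=\int\mathsf p^{1/2+\mathrm it}\mathsf q^{1/2-\mathrm it}.$$
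Direct integration yields
$$\phi(t)=\prod_i\Big(\frac{1-u_i^2}{1+4t^2u_i^2}\Big)^{1/4}\exp\Big(\mathrm i\big[\tfrac12\arctan(2tu_i)-t\operatorname{artanh}u_i\big]\Big).$$
The phase is $O(\mu(1+|t|^3))$, and $\log|\phi(t)|=-\mathcal I(1/4+t^2)+O(\mu^2(1+t^4))$. If $\mu^2\le\mathcal I/16$, concavity of the logarithm bounds both $|\phi(t)|$ and $e^{-\mathcal I(1/4+t^2)}$ by $(1+\mathcal It^2/4)^{-4}$. Hence
$$\big|\operatorname{Re}\phi(t)-e^{-\mathcal I(1/4+t^2)}\big|\lesssim\mu^2(1+t^6)(1+t^2)^{-4}.$$
The exponential is the function $\phi$ of the pair $\mathbf N(0,1)$, $\mathbf N(\sqrt{2\mathcal I},1)$, whose minimal average error is $\Phi(-\sqrt{\mathcal I/2})$. ∎

### Proof of Proposition 1

The white noise experiment becomes more informative as $N_1$ grows. Moving $N_1$ towards $N_0$ can therefore only decrease $\delta(\mathcal E,\mathcal E')$, and we may assume $|\log(N_0/N_1)|\le1$. Note that $N_0\asymp N\wedge n\gtrsim\sqrt n$.

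Let $k=\lceil n/m_0\rceil$ and $h=k/n\asymp m_0^{-1}$. Take $\bar m=\lfloor1/h\rfloor-1$ adjacent blocks of length $h$, starting at $t_0$. Choose $t_0=1/(2n)$ if $\mathcal E'$ is the discrete experiment, and $t_0=0$ otherwise. On block $i$ put
$$\sigma_t^2=s+\theta_i\,\mu\sin^2\big(\pi(t-t_0)/h\big),\qquad\mu=ch^\alpha,$$
and put $\sigma_t^2=s$ elsewhere. The signs $\theta_i$ are independent and uniform. For a small constant $c$, all these functions belong to $\Theta$.

*Reduction to independent blocks.* We discard information in $\mathcal E'$ and add information in $\mathcal E$. Let $x\in[0,1]$ denote relative position within a block.

* If $\mathcal E'$ is discrete, keep only the $k-1$ increments between observations inside each block. Their midpoints are $x=1/k,\dots,(k-1)/k$. Their noise covariance is diagonalised by the vectors $\sin(j\pi x)$, $1\le j<k$.
* If $\mathcal E$ is discrete, reveal $X$ at the block ends. Each block then provides $k$ increments, with no error at its two ends. Their midpoints are $x=1/(2k),3/(2k),\dots$, and their noise covariance is diagonalised by $\cos(j\pi x)$, $0\le j<k$.
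* If $\mathcal E'$ is continuous, keep the integrals of $\cos(j\pi x)$, $j\ge1$, against the record. Partial integration turns them into integrals of $\sin(j\pi x)$ against $dX$, plus independent errors.
* If $\mathcal E$ is continuous, reveal $X$ at the block ends and expand the record in sines. By partial integration, the block data are equivalent to the integrals of $\cos(j\pi x)$, $j\ge0$, against $dX$, plus independent errors. The error for $j=0$ is zero.

In all four cases the blocks are independent, and any remaining data are independent and uninformative. After normalisation, the coefficients on block $i$ have covariance $\operatorname{diag}(w_j^{-1})+\theta_i\mu G$, where
$$w_j^{-1}=s+4\kappa^{-2}\sin^2\frac{j\pi}{2k}\quad\text{(discrete)},\qquad w_j^{-1}=s+\Big(\frac{j\pi}{hN_1}\Big)^2\quad\text{(continuous)}.$$
The matrix $G$ represents multiplication by $(1-\cos2\pi x)/2$, or by its averages over the sampling intervals. Thus $\|G\|\le1$. With a bounded number of exceptions, its only nonzero entries are $G_{jj}=1/2$ and $G_{j,j\pm2}=-1/4$. In the discrete cases the latter carry the factor $\sin(\pi/k)/(\pi/k)=1+O(k^{-2})$.

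*The error on one block.* We apply Lemma 2 to the eigenvalues of $\mu(\sqrt{w_jw_{j'}}\,G_{jj'})_{j,j'}$, which are $O(\mu)$. Since $w_j$ is bounded and decreasing,
$$\mathcal I=\mu^2\sum_{j,j'}w_jw_{j'}G_{jj'}^2=\mu^2\Big(\frac38\sum_jw_j^2+O(1)\Big).$$
Again by monotonicity, $\sum_jw_j^2$ differs by $O(1)$ from
$$\frac k\pi\int_0^\pi\frac{du}{(s+4\kappa^{-2}\sin^2(u/2))^2}=\frac{hN_0}{4s^{3/2}}\qquad\text{or}\qquad\frac{hN_1}\pi\int_0^\infty\frac{du}{(s+u^2)^2}=\frac{hN_1}{4s^{3/2}},$$
respectively. We have $\mu^2hN_0\asymp1$ and $\mu^2\asymp m_0^{-2\alpha}$. Let $p$ and $p'$ be the blockwise Bayes errors in the enlarged $\mathcal E$ and the reduced $\mathcal E'$. They lie in a compact subset of $(0,1/2)$. For $K_0$ large enough, Lemma 2 gives $p-p'\gtrsim\rho$.

*Counting errors.* Let the loss be one if more than $t$ signs are estimated wrongly, and zero otherwise. In $\mathcal E'$, blockwise testing makes $\operatorname{Bin}(\bar m,p')$ errors. In the enlarged $\mathcal E$, the signs are independent given the data. The number of errors of any rule is therefore stochastically at least that of the blockwise Bayes rule, which is $\operatorname{Bin}(\bar m,p)$. Consequently
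$$\delta(\mathcal E,\mathcal E')\ge\mathbb P(\operatorname{Bin}(\bar m,p')\le t)-\mathbb P(\operatorname{Bin}(\bar m,p)\le t)=\bar m\int_{p'}^p\mathbb P(\operatorname{Bin}(\bar m-1,u)=t)\,du .$$
For $t=\lfloor\bar mp'\rfloor$ and $0\le u-p'\le\bar m^{-1/2}$, the integrand is $\gtrsim\bar m^{-1/2}$ by Stirling's formula. This proves the first assertion. The second follows from Chebyshev's inequality with $t=\lfloor\bar m(p+p')/2\rfloor$. ∎

### Proof of Theorem 2

The oscillation of $s\mapsto\log\psi(s\kappa^2)$ on $[s_1,s_2]$ is $\gtrsim\kappa^2\wedge1$. For small $\kappa$ this follows from $\psi'(0)=1/8$, and for large $\kappa$ from $\psi(u)\sim4u^{-1/2}$. In between it follows by compactness, because $\psi$ is constant on no interval. For every $\vartheta$ we can thus choose $s$ with $\rho\gtrsim\kappa^2\wedge1$.

Fix a small constant $\kappa_0$. If $\kappa\ge\kappa_0$, or if $\kappa<\kappa_0$ and $N_1<N/2$, then $\rho\gtrsim1$, and Proposition 1 gives $\Delta\gtrsim1$. Assume from now on that $\kappa<\kappa_0$ and $N_1\ge N/2$. Then $m_0\asymp m$. If $\kappa\ge K_1m^{-\alpha}$ with $K_1$ large, Proposition 1 gives $\Delta\gtrsim1\wedge b_n$.

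It remains to obtain $a_n$. The functions $s$ and $s+cn^{-\alpha}\cos(2\pi nt)$ belong to $\Theta$ for small $c$ and induce the same law in $\mathcal E_0$. In the white noise model, integrate the functions $-e_j'$ against the record. By partial integration, the resulting sequence has covariance
$$M_{\sigma^2}+\operatorname{diag}\big((j-\tfrac12)^2\pi^2/N_1^2\big),$$
with $M$ as in (3). Under the first parameter this matrix is diagonal. For $j\le N$, its entries at $j$ and $j+2n$ are $\lesssim1$ and $\lesssim\kappa^{-2}$, respectively. Under the second parameter the entry $(j,j+2n)$ equals $cn^{-\alpha}/2$.

By (5), the two laws have total variation distance $\gtrsim1\wedge(N\kappa^2n^{-2\alpha})^{1/2}=1\wedge a_n$. Any kernel applied to $\mathcal E_0$ misses one of them by at least half this distance. ∎

## B Appendix: Proofs of the upper bounds and of the threshold

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The even, 2-periodic extension of $\Sigma$ is $\alpha$-Hölder. For $K\ge1$, Jackson's theorem provides a symmetric matrix cosine polynomial $\Sigma^{(K)}$ of degree at most $K$ with $\|\Sigma-\Sigma^{(K)}\|_\infty\lesssim K^{-\alpha}$. De la Vallée Poussin means achieve the same order (Zygmund 1959, Chapter III). Put $\Gamma^{(K)}=D\Sigma^{(K)}D$.

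Averaging Parseval's identity for $\Sigma(\cdot+u)-\Sigma$ over $0\le u\le1/K$ gives
$$\sum_l\big(1\wedge l^2/K^2\big)|c_l(\Sigma)|^2\lesssim K^{-2\alpha}.\tag{6}$$

All weights under consideration satisfy $0\le\lambda_j\lesssim N/j$. Let $D$ act on each block of $y$, and define the diagonal matrices $C_\circ=I+\Lambda^2D^2$ and $Q=\Lambda DC_\circ^{-1/2}$. Since $\underline\Sigma I\le M_\Sigma\le RI$,
$$I\le C\asymp C_\circ,\qquad Q_{jp}\lesssim1\wedge(N_p/j),\qquad\sum_jQ_{jp}^2\lesssim N_p.\tag{7}$$
Here $Q_{jp}$ is the diagonal entry for frequency $j$ and coordinate $p$.

### Proof of Proposition 2

*The continuous experiment.* Extend the model to $[0,\tau]$, with $\Sigma_t=\Sigma_1$ for $t>1$. To simulate the additional piece, use the constant drift with coordinates $N_p\int_{1-1/N_p}^1d\tilde Z^p_t$. Its mean squared error for $Z^p_t$, $1\le t\le\tau$, is $O(1/N_p)$. Given the signal and the record on $[0,1]$, the true and simulated pieces are Gaussian shifts. Their expected Kullback–Leibler divergence is $\lesssim\sum_pN_p^2n^{-1}N_p^{-1}\lesssim\kappa$. By Pinsker's inequality, the extension costs $O(\kappa^{1/2})$.

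The extended record is equivalent to the sequence
$$y_j=\sqrt n\,\mathbf H^{-1/2}\int_0^\tau\sqrt{2/\tau}\,\sin(\omega_jt)\,d\tilde{\mathbf Z}_t,\qquad j\ge1.$$
Partial integration shows that it has the law of $\mathcal G(\lambda^1)$ with $J=\infty$. Replace the terms with $j>J$ by independent standard normal vectors. By (5) and (7), applied to arbitrarily long finite sections, the squared total variation error is $\lesssim\sum_{j>J}N^2/j^2\lesssim n^{-2}$.

*The discrete experiment.* Let $n'=2n+1$, $x_i=(2i-1)/n'$ and $\tilde{\mathbf Z}_0=0$. We use the cosine transform familiar from Kunitomo and Sato (2013):
$$y_j=\lambda^0_jD\,\tau^{-1/2}\sum_{i=1}^ne_j(x_i)(\tilde{\mathbf Z}_i-\tilde{\mathbf Z}_{i-1}),\qquad j\le n.$$
The vectors $(e_j(x_i))_{i\le n}$ are orthogonal with squared norm $n\tau$, so the transform is invertible. The vectors $(e_j(x_i)-e_j(x_{i+1}))_{i\le n}$ are orthogonal with squared norm $4n\tau\sin^2(\omega_j/2n)$, and $e_j(x_{n+1})=0$. Summation by parts thus shows that the noise in $y$ is standard normal.

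The signal covariance is that of $\mathcal G(\lambda^0)$, except that $c_l=c_l(\Sigma)$ in (3) is replaced by
$$\bar c_l=\frac1{n'}\sum_{i=1}^{n'}\cos(l\pi x_i)\,\bar\Sigma_i=\sum_{i\in\mathbb Z}c_{l+in'}\,\frac{\sin(\pi l/n')}{\pi(l/n'+i)},\qquad 1\le l<2n,$$
and by $\bar c_0=c_0$. Here $\bar\Sigma_i$ is the mean of $\Sigma$ over $[x_i-1/n',x_i+1/n']$. The second equality follows by inserting the Fourier series of $\Sigma$. The last fraction is $1+O(l^2/n^2)$ for $i=0$ and $O(l/(n|i|))$ otherwise. Hence
$$|\bar c_l-c_l|^2\lesssim\frac{l^2}{n^2}\Big\{\frac{l^2}{n^2}|c_l|^2+\sum_{i\ne0}|c_{l+in'}|^2\Big\}.\tag{8}$$

By (5) and (7), the squared total variation error is $\lesssim\sum_lW_l|\bar c_l-c_l|^2$. The weight $W_l$ is the sum of $(1\wedge N/j)^2(1\wedge N/j')^2$ over $j,j'\le n$ with $|j-j'|=l$ or $j+j'-1=l$.

In every such pair one index is at least $l/2$, so $W_l\lesssim N^3/l^2$. By (6) and (8), the range $l\le3n/2$ contributes $\lesssim N^3n^{-2-2\alpha}=a_n^2$. For $l>3n/2$ there are at most $n'-l$ pairs, and both indices exceed $n/2$. Thus $W_l\lesssim\kappa^4(n'-l)$, and this range contributes at most a multiple of
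$$\kappa^4\Big(\sum_{i=1}^ni|c_i|^2+n^{1-2\alpha}\Big)\lesssim\kappa^4(\log n+n^{1-2\alpha})\lesssim\kappa+a_n^2 .$$
Appending pure noise for $n<j\le J$ completes the proof. ∎

### Gaussian polynomials and the pilot estimator

A *polynomial* in $y$ will always have degree bounded in terms of $\alpha$. By hypercontractivity, every fixed moment of a vector-valued Gaussian polynomial is controlled by its second moment, with constants independent of the dimension (Janson 1997, Chapter 5). For random functions $f,g$ whose values are polynomials in $y$, Cauchy–Schwarz therefore gives
$$\mathbb E\|fg\|_2^2\lesssim\mathbb E\|f\|_2^2\,\sup_x\mathbb E|g(x)|^2 ,\tag{9}$$
and likewise with the roles of the factors exchanged. We often combine this with the following observation. A centred vector with covariance $\lesssim I$ that is supported on $K$ frequencies has, as a function, pointwise variance $\lesssim K$.

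For a vector field $u$, write $[u]^2=\mathbb E|C^{-1/2}u|^2\le\mathbb E|u|^2$. If $u$ is a polynomial, then
$$\mathbb E\,\mathfrak d(u)^2\lesssim[u]^2.\tag{10}$$
Indeed, after whitening, $\mathfrak d$ is the Gaussian divergence operator. It maps the vector-valued Wiener chaos of order $i$ into the chaos of order $i+1$ with norm at most $\sqrt{i+1}$.

Put $\hat\Sigma=D^{-1}\hat\Gamma D^{-1}$, $E=\hat\Sigma-\Sigma$ and
$$\Omega=\{\|E\|_\infty<n^{-\alpha/7},\ |y|^2<n^9\}.$$

**Lemma 3.** *The probability of $\Omega^c$ decreases faster than every power of $n$, uniformly in $\Sigma$, $r$ and the step. Moreover,*
$$\sup_x\mathbb E|\hat\Gamma(x)-\Gamma(x)|^2\lesssim m/N,\qquad\|\mathbb ES-\Gamma\|_2\lesssim k^{-\alpha}.\tag{11}$$
*If $\zeta$ is linear in $y$ with covariance $\lesssim I$, then*
$$\mathbb E|DM_EQ\zeta|^2+\mathbb E|QM_EQ\zeta|^2\lesssim m.\tag{12}$$

*Proof.* By (3),
$$D^{-1}(\mathbb E\hat c_l^{\,F})D^{-1}-c_l(\Sigma)=\frac1F\int_0^1\Sigma(x)\sum_{F<j\le2F}\cos((2j+l-1)\pi x)\,dx .$$
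The sum is bounded by $F\wedge|\sin\pi x|^{-1}$ and is orthogonal to $\Sigma^{(F)}$. The right side is therefore $O(F^{-1-\alpha}\log F)$. Together with (6), this proves the second bound in (11). It also shows that $\hat\Sigma_{pq}$ has uniform bias $O(m_{pq}^{-\alpha})$, since its weights are those of de la Vallée Poussin.

Up to a constant, $\hat\Sigma_{pq}(x)$ is a quadratic form in the coordinates $p,q$ of $(\lambda_jD)^{-1}y_j$, $N_{pq}<j\le3N_{pq}$. These variables have covariance $\lesssim I$. The form has $O(m_{pq}N_{pq})$ coefficients of size $O(1/N_{pq})$. Hence
$$\sup_x\mathbb E\,E_{pq}(x)^2\lesssim m_{pq}/N_{pq}\lesssim n^{-\alpha/3}.\tag{13}$$
Since $D_{pp}D_{qq}\le N_{pq}/N$, the first bound in (11) follows.

For fixed $i\ge1$, a cosine polynomial $f$ of degree at most $2m$ satisfies Nikolskii's inequality $\|f\|_\infty^i\lesssim m\int|f|^i$. Apply this to $E-\mathbb EE$, and use (13), hypercontractivity and Markov's inequality with large $i$. As $\mathbb E|y|^2\lesssim n^4$, the same moment argument applies to $|y|^2$. This proves the claim about $\Omega$.

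For (12), consider each entry $E_{pq}$ separately. By (7), coordinate $q$ of $Q\zeta$ has pointwise variance $\lesssim N_q$. By (9), the contribution to the first expectation is $\lesssim(N_p/N)^2N_qm_{pq}/N_{pq}\le m$. If $N_q\le N_p$, the same argument without the factor $(N_p/N)^2$ bounds the second expectation.

Suppose that $N_p<N_q$. The deterministic function $\mathbb EE_{pq}$ contributes $\lesssim\|\mathbb EE_{pq}\|_\infty^2\sum_jQ_{jp}^2\lesssim m$. The centred part of $E_{pq}$ has degree at most $N_{pq}$. Split the frequencies into consecutive intervals of length $N_{pq}$. The output on the $i$th interval involves the input on at most three intervals, and there $Q_{jp}\lesssim1/i$. By (9) and (13), the total contribution is $\lesssim\sum_{i\ge1}i^{-2}m_{pq}\lesssim m$. ∎

### Proof of Proposition 3

Put $z=C^{-1}y$, $\hat z=\hat C^{-1}y$ and $\zeta=C_\circ^{1/2}z$. Both $z$ and $\zeta$ have covariance $\lesssim I$.

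*Step 1: an exact field.* For $\mathcal G_0\to\mathcal G_{L_0}$, let $v^*=B[\Gamma]z$. For the other bands, define $U$ like $\hat U$, with $C$ in place of $\hat C$, and let
$$v^*=B[\Gamma]z+C\big(B[S-\mathbb ES]y-A[U]y\big).$$
We claim that $\mathfrak d(v^*)=\partial_r\log\mathsf p_r$. For an element $g$ of an orthonormal basis of $V$, abbreviate $A=A[g]$ and $B=B[g]$, and put
$$S_g=\langle S-\mathbb ES,g\rangle=\mathfrak d(CAy),\qquad U_g=\langle U,g\rangle=\mathfrak d(CBy).$$
The product rule $\mathfrak d(fu)=f\,\mathfrak d(u)-u^\top\nabla f$ gives
$$\mathfrak d(S_gCBy-U_gCAy)=-2y^\top BCAy+2y^\top ACBy=0.$$
Summing over the basis proves the claim. By Lemma 1, it remains to bound $\mathbb E|\mathfrak d(v-v^*)|$.

*Step 2: reduction to second moments.* Write $v^\circ-v^*=u_1+u'$, where $u_1=B[\hat\Gamma](\hat z-z)$. The field $u'$ is a polynomial. We show that
$$\big(\mathbb E|\mathfrak d(v-v^*)|\big)^2\lesssim[u_1\mathbf 1_\Omega]^2+[u']^2+n^{-4}.\tag{14}$$

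On the open set $\Omega$ we have $I\le\hat C\asymp C_\circ$ and $v=v^\circ$. There the matrix $T=C^{-1/2}(\hat C-C)C^{-1/2}$ has norm $\lesssim n^{-\alpha/7}$. In $u_1$, replace $\hat C^{-1}$ by $C^{-1/2}\sum_{i<i_0}(-T)^iC^{-1/2}$, and call the resulting polynomial $\tilde u_1$.

The dimension and the coefficients of $\hat\Gamma$, $T$, $A$ and $B$ are bounded by fixed powers of $n$. On $\Omega$, the field $u_1-\tilde u_1$ and its first derivatives are therefore $O(n^{K-(i_0-1)\alpha/7})$, with $K$ independent of $i_0$. Choose $i_0=i_0(\alpha)$ so that $|u_1-\tilde u_1|+|\mathfrak d(u_1-\tilde u_1)|\lesssim n^{-2}$ on $\Omega$.

Because of the cutoff, $v$ and its first derivatives are bounded everywhere by a power of $n$. The moments of the polynomials $v^*$, $\tilde u_1$, $u'$ and of their derivatives are also bounded by powers of $n$. By Lemma 3, all contributions from $\Omega^c$ are negligible. Applying (10) to $\tilde u_1+u'$ proves (14).

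We also record that $\hat C-C=C_\circ^{1/2}QM_EQC_\circ^{1/2}$. The resolvent identity thus gives
$$|C_\circ^{1/2}(\hat z-z)|\lesssim|QM_EQ\zeta|\quad\text{on }\Omega.\tag{15}$$

*Step 3: the lowest band.* For $j\le n$ we have $|\lambda_j^0-\lambda_j^1|\lesssim Nj/n^2$. In the step $\mathcal G_0\to\mathcal G_{L_0}$, therefore, $\dot\Lambda=\Xi\Lambda$ with a diagonal matrix $\Xi$ of norm $\lesssim\kappa^2$. Moreover,
$$C_\circ^{-1/2}B[DgD]C_\circ^{-1/2}=\tfrac12(\Xi QM_gQ+QM_gQ\Xi).$$
Take $g=\hat\Sigma$ and use (15) and (12) to obtain $[u_1\mathbf 1_\Omega]^2\lesssim\kappa^4m$. Since $u'=B[DED]z$, taking $g=E$ and using (12) gives $[u']^2\lesssim\kappa^4m$. This proves the first assertion.

*Step 4: basic bounds for a higher band.* Now $\dot\Lambda$ is supported on $(L,2L]$, and $\|\dot\Lambda\|\lesssim\nu\ell$. Let $P$ project onto the frequencies in $(L/2,3L]$, so that $\|P\Lambda\|\lesssim\ell^{-1}$. If $g$ has degree at most $L/2$, then $B[g]=PB[g]P$. Suppose also that the coefficients of $g$ are polynomials in $y$, and that $\xi$ is linear in $y$. Then (9) yields
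$$\mathbb E|B[g]\xi|^2\lesssim\nu^2L\,\|\operatorname{Cov}(P\xi)\|\;\mathbb E\|g\|_2^2.\tag{16}$$

For such a random $g$ in $V$, the vector $A[g]y=\frac12\nabla_y\langle S,g\rangle$, with $g$ held fixed, is supported on $(F,3F]$. Its $j$th block is $(2F\lambda_j)^{-1}\lesssim N^{-1}$ times a sum of two truncated convolutions. They convolve the one-sided coefficient sequence of $g$ with $(y_j/\lambda_j)$, restricted to $(F,3F]$ or to $(F,2F]$. The trigonometric polynomials with the latter coefficients have pointwise variance $\lesssim F^3/N^2$. Parseval's identity, (9) and $F\asymp N\ell^{1/2}$ give
$$\mathbb E|A[g]y|^2\lesssim\ell^{3/2}N^{-1}\,\mathbb E\|g\|_2^2.\tag{17}$$

Vectors $w$ supported above frequency $N$ satisfy $|C^{1/2}w|\lesssim|w|$. Since $\dim V\lesssim k$, the formulas for $S_g$ and $U_g$, together with (10), (16) and (17), imply
$$\mathbb E\|S-\mathbb ES\|_2^2\lesssim k\ell^{3/2}/N,\qquad\mathbb E\|U\|_2^2\lesssim k\nu^2L.\tag{18}$$
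Finally, $\|PM_fP\|_{\rm HS}^2\lesssim L\|f\|_2^2$ for every $f$. Thus, for $g\in V$,
$$|\langle\hat U-U,g\rangle|=|\operatorname{tr}(B[g]P\Lambda M_{\hat\Gamma-\Gamma}\Lambda P)|\lesssim\nu L\ell^{-2}\|g\|_2\|\hat\Gamma-\Gamma\|_2 .$$
By (11),
$$\mathbb E\|\hat U-U\|_2^2\lesssim\nu^2Nm\,\ell^{-2}.\tag{19}$$

*Step 5: the error terms.* Put $f=\hat\Gamma-\mathbb ES\in V$ and $w=B[S-\hat\Gamma]y-A[\hat U]y$. By (11), $\mathbb E\|f\|_2^2\lesssim m/N$. Subtracting $v^*$ from (4) gives $u'=u_2+u_3+u_4+u_5$, where
$$u_2=B[\mathbb ES-\Gamma]z,\qquad u_3=B[f]z-CB[f]y,\qquad u_4=-CA[\hat U-U]y,\qquad u_5=(\hat C-C)w.$$

For $u_1$, use the identity
$$\hat z-z=-(\hat C-I)(\hat z-z)-(\hat C-C)z=-\Lambda DM_{\hat\Sigma}QC_\circ^{1/2}(\hat z-z)-\Lambda DM_EQ\zeta .$$
On $\Omega$ we have $\|B[\hat\Gamma]\|\lesssim\nu$, and $B[\hat\Gamma]=B[\hat\Gamma]P$. By (15) and (12),
$$[u_1\mathbf 1_\Omega]^2\lesssim\nu^2m\ell^{-2}.$$

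For $u_2$, split $\mathbb ES-\Gamma$ at $\Gamma^{(L/2)}$. Bound (16) applies to $\mathbb ES-\Gamma^{(L/2)}$. For $e=\Sigma^{(L/2)}-\Sigma$ we have
$$[B[DeD]z]=\|C^{-1/2}B[DeD]C^{-1/2}\|_{\rm HS}\lesssim\nu\ell\,\|e\|_\infty\|Q\|_{\rm HS}.$$
Consequently
$$[u_2]^2\lesssim\nu^2\big(\ell Nk^{-2\alpha}+\ell^{2-2\alpha}N^{1-2\alpha}\big).$$

The cancellation takes place in $u_3=B[f](z-y)-(C-I)B[f]y$. We have
$$\operatorname{Cov}(z-y)=(C-I)C^{-1}(C-I)\le C-I\lesssim\Lambda^2.$$
Both $\|\operatorname{Cov}(P(z-y))\|$ and $\|C^{-1/2}(C-I)P\|^2$ are therefore $\lesssim\ell^{-2}$. By (16),
$$[u_3]^2\lesssim\nu^2m\ell^{-1}.$$

From (17) and (19) we obtain
$$[u_4]^2\lesssim\nu^2m\ell^{-1/2}.$$

For $u_5$, bounds (16)–(19) and $k\ge m$ give $\mathbb E|w|^2\lesssim\nu^2k\ell^{5/2}$. As $w$ is supported above $F$, it follows that $\mathbb E|\Lambda w|^2\lesssim\nu^2k\ell^{3/2}$. Write
$$u_5=\Lambda M_{\hat\Gamma-\Gamma^{(F/2)}}\Lambda w+\Lambda DM_{\Sigma^{(F/2)}-\Sigma}D\Lambda w .$$
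The first term is supported above $F/2$, where $\lambda_j^2\lesssim\ell^{-1}$. Its multiplier has pointwise second moment $\lesssim m^{-2\alpha}$, so (9) applies. For the second term use $\|C^{-1/2}\Lambda D\|\lesssim1$. Since $k\le N$,
$$[u_5]^2\lesssim\big(\ell^{-1}m^{-2\alpha}+F^{-2\alpha}\big)\nu^2k\ell^{3/2}\lesssim\nu^2\big(\ell^{1/2}km^{-2\alpha}+\ell^{3/2-\alpha}N^{1-2\alpha}\big).$$
Inserting the five bounds into (14) completes the proof. ∎

### Proof of Theorem 1

We may assume $b_n\le1$. Then $\kappa\le m^{-1/4}\lesssim n^{-1/24}$, so Section 3 applies.

Summation over the dyadic values of $\ell$ gives $\sum\nu\ell^{-1/4}\lesssim\kappa^2$, and $\sum\nu\ell^{t/2}\lesssim\kappa^{2-t/2}$ for fixed $0<t<4$. The last term in braces in Proposition 3 is at most $2\ell^{2-2\alpha}N^{1-2\alpha}$ for $\alpha\le1/2$, and at most $2\ell$ otherwise. Also $a_n^2=\kappa^{2+2\alpha}N^{1-2\alpha}$, and there are $O(\log n)$ bands. The triangle inequality and Propositions 2 and 3 yield
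$$\Delta(\mathcal E_0,\mathcal E_1)^2\lesssim a_n^2+b_n^2+\kappa+\kappa^3Nk^{-2\alpha}+\kappa^{7/2}km^{-2\alpha}.\tag{20}$$

For $\alpha\le1/3$, take $k=\max\{2m,N\kappa^{1/(2\alpha)-1}\}\le N$. The fourth term in (20) is at most $a_n^2$. If $k=2m$, the fifth is bounded by a multiple of the fourth. Otherwise the fifth equals $\kappa^{5/2+1/(2\alpha)}m\le b_n^2$.

For $\alpha>1/3$, take $k=m^{1+1/(6\alpha)}\in[2m,N]$. The fourth term equals $\kappa^3m^{2/3}=(b_n^2)^{2/3}\kappa^{1/3}$. The fifth is at most $\kappa^{7/2}m^{5/6}=(b_n^2)^{5/6}\kappa^{1/6}$. Each is at most $b_n^2+\kappa$. ∎

### Proof of Theorem 3

We begin with (ii). For $\alpha\le1/3$, the condition $\underline{\mathbf H}\le n^{-\gamma_0}$ is equivalent to $\kappa\le a_n^2$. If the indicator in Theorem 2 vanishes, then
$$b_n^2/a_n^2=\kappa^{2-2\alpha}m^{4\alpha^2}\lesssim m^{6\alpha^2-2\alpha}\le1.$$
For $\alpha>1/3$, the condition is equivalent to $\kappa\ge m^{-1/3}$, that is, to $\kappa\le b_n^2$. The indicator then equals one for large $n$. In both cases Theorems 1 and 2 match, and the lower bound holds for every $\vartheta$.

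For (i), formula (2) shows that $n^\gamma\underline{\mathbf H}\to\infty$ is equivalent to $a_n+b_n\to0$. This implies $\kappa\to0$, so Theorem 1 gives sufficiency. If $n^\gamma\underline{\mathbf H}$ is bounded along a subsequence, then $a_n+b_n$ stays away from zero along it, and eventually $\underline{\mathbf H}\le n^{-\gamma_0}$. The lower bound just proved excludes equivalence for every $\vartheta_n$.

For (iii), let $\gamma<\beta<1$ and $\vartheta=1$. Then $\kappa\to0$, $N_0>N_1$, $\rho\asymp\kappa^2$ and $b_n\to\infty$. Since $\alpha>1/4$, we have $\rho\gg m^{-1/2}\gg m^{-2\alpha}$. Proposition 1 gives $\delta(\mathcal E_1,\mathcal E_0)\to1$.

In the other direction, $\lambda_j^1\le\lambda_j^0$ for $j\le n$. Multiply these $y_j$ by $t_j=\lambda_j^1/\lambda_j^0$ and add independent $\mathbf N(0,(1-t_j^2)I)$ errors. This turns $\mathcal G_0$ exactly into $\mathcal G_n$. Only the bands $L\ge n$ remain, and for them $\sum\nu\ell^{-1/4}\lesssim\kappa^{9/4}$. For $\beta$ close to $\gamma$ we have $\kappa\le n^{-1/30}$, and the derivation of (20) gives
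$$\delta(\mathcal E_0,\mathcal E_1)^2\lesssim a_n^2+\kappa+\kappa^{9/2}m+\kappa^3Nk^{-2\alpha}+\kappa^{7/2}km^{-2\alpha}.$$

Take $k=m^{1+1/(8\alpha)+\epsilon}$. For small $\epsilon>0$ this lies in $[2m,N]$, because $\alpha>1/4$. At $\beta=\gamma$ we have $\kappa=m^{-1/4}$, and $a_n$ is a negative power of $n$ because $\alpha>\alpha^*$. The last three terms are then
$$m^{-1/8},\qquad m^{-2\alpha\epsilon},\qquad m^{1/8+1/(8\alpha)-2\alpha+\epsilon}.$$
The final exponent is negative for small $\epsilon$, since $16\alpha^2-\alpha-1\ge1-3\alpha^*>0$. All exponents depend continuously on $\beta$, so they remain negative on some interval $(\gamma,\gamma')$. ∎

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Ann. Statist.* 42, 1312–1346.

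Bibinger, M. and Reiß, M. (2014). Spectral estimation of covolatility from noisy observations using local weights. *Scand. J. Stat.* 41, 23–50. arXiv:1112.0939.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 279–287.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5, 225–242.

Holtz, S. (2018). Asymptotic efficiency for covariance estimation under noise and asynchronicity. arXiv:1809.02360.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

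Kunitomo, N. and Sato, S. (2013). Separating information maximum likelihood estimation of the integrated volatility and covariance with micro-market noise. *North Am. J. Econ. Finance* 26, 282–309.

Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14, 665–678.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 286–294.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1, 101–170.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39, 772–802.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *International Conference on Learning Representations.*

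Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
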